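# Wavelet Independence Testing at Small Signal-to-Noise Ratio: Optimal Sample Size under Log-Concave Noise and Limits of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) report that their test based on Multi-level Wavelet Mapping Correlation (MWMC) does well on weak signals that are uncorrelated but dependent. We determine how far such performance can be improved. Two bounded signals of amplitude $s$ are observed in independent log-concave noise of unit variance. For dependence of order at most two, we identify the optimal sample size at small $s$ for every pair of noise densities, up to constants that depend only on the signal and the error rates. One permutation test attains it without knowing the noise densities, the signal or $s$. On a weak-signal version of a benchmark of Ren et al., the optimum is of order $s^{-3}$, while their test with a fixed regularizer and $o(\sqrt n)$ levels needs at least order $s^{-6}$. Finally, every test that must adapt to the noise loses a polynomial factor if dependence of order three, or merely unimodal noise, is allowed.

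## Introduction

Testing independence is difficult when the variables are uncorrelated and dominated by noise. Ren et al. (2023) approached this case with MWMC, the largest regularized correlation between wavelet mappings of the two variables. They bounded the type II error of the resulting Wavelet Independence Test (WIT) by $O(1/n)$ at a fixed alternative. Their evidence at small signal-to-noise ratio is experimental. This leaves open how many samples are needed there, and how close WIT comes.

The minimax theory of independence testing (Berrett, Kontoyiannis, and Samworth 2021; Albert et al. 2022; Kim, Balakrishnan, and Wasserman 2022) does not settle these questions. It concerns the worst alternative in a smoothness class, whereas here the answer depends on the edges and corners of the particular noise density. The closest classical model adds a small common variable to two independent noises. When the noise densities are known and have finite Fisher information, products of their scores give the locally optimal rank test (Hájek and Šidák 1967). This first-order analysis does not cover uncorrelated signals or uniform noise. Zhao, Cai, and Li (2017) study weak latent dependence in a different regime, with sparse signals.

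Guarantees for each individual noise density are known in location estimation. Following Stone (1975), Gupta, Lee, and Price (2023) attain a rate governed by a smoothed Fisher information. Compton and Valiant (2025) attain the two-point Hellinger bound up to logarithms for symmetric log-concave mixtures, and show that this is impossible for symmetric unimodal densities. Wang and Gao (2026) obtain instance-optimal rates for symmetric log-concave noise. These results concern first-order shifts of one variable and rely on symmetry.

In this work, we give what is to our knowledge the first such characterization for independence testing in additive noise. It needs no symmetry and loses no logarithm. The reason is that a sample large enough to reveal the dependence is also large enough to learn, from the marginals alone, which combination of wavelets to correlate. Our contributions are as follows:

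- For unit-variance log-concave noise and bounded signals of order at most two, we prove an explicit lower bound on the sample size of every test (Theorem 1).
- We construct one permutation test that matches this bound up to constants at small $s$, with any number $B\ge 1/\alpha-1$ of permutations (Theorem 2).
- We show that WIT with a fixed regularizer and $o(\sqrt n)$ levels can need the square of the optimal sample size (Theorem 3). The population criterion can be polynomially too small even without a regularizer (Theorem 4).
- We prove that no test adapts at constant cost if order two is relaxed to order three, or log-concavity to unimodality (Theorem 5).

We first fix the model, then present the criterion and its estimator, the permutation test, and the comparisons. All proofs are in the Appendix.

## Preliminaries

### Hypothesis Testing

We observe i.i.d. copies of
$$X=sU+N,\qquad Y=sV+N'. \tag{1}$$
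The *signal* $(U,V)$ takes values in $[-1,1]^2$. The noises $N,N'$ have densities $f,g$ and are independent of each other and of the signal. Let $P$ be the law of $(X,Y)$, and $Q$ the product of its marginals. Let $\mathcal L$ be the class of log-concave densities of variance one.

A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every product law. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

**Definition 1. (Order of a Signal).** *Let $U,V$ be dependent and $c_{ab}=\mathrm{Cov}(U^a,V^b)$. Let $M$ be the set of coordinatewise minimal pairs $(a,b)$ with $c_{ab}\ne0$. The order of the signal is the largest coordinate appearing in $M$.*

The set $M$ is nonempty because moments determine a bounded law. Correlated signals have order one. An uncorrelated signal with $c_{12}c_{21}\neq0$ has order two. So does $(\epsilon_1+\epsilon_2,\epsilon_1-\epsilon_2)$ for independent uniform $\epsilon_i$ on $[-\frac12,\frac12]$. There both conditional means vanish and $c_{22}=-1/60$, so $M=\{(2,2)\}$.

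### Wavelet Analysis

Let $\phi(x)=(1-|x|)_+$ and $\psi(x)=\phi(2x+1)-\phi(2x-1)$. The mappings of Ren et al. are $\phi(x-m)$ at level $0$ and $\psi(2^{i-1}x-m)$ at level $i\ge1$, for $m\in\mathbb Z$. Their criterion is the supremum over pairs of mappings
$$\rho^\psi=\sup_{\Psi,\Phi}\frac{|\mathrm{Cov}(\Psi(X),\Phi(Y))|}{\sqrt{\mathrm{Var}\,\Psi(X)+\kappa}\,\sqrt{\mathrm{Var}\,\Phi(Y)+\kappa}}.$$
WIT uses the empirical version, restricted to levels at most $l$.

Given a statistic $T_0$, a *permutation test* recomputes it after each of $B$ independent uniform permutations of the $X$-sample, obtaining $T_1,\dots,T_B$. It rejects if the p-value $\#\{0\le b\le B:T_b\ge T_0\}/(B+1)$ is at most $\alpha$.

Our test uses the logistic density $k(x)=e^{-x}/(1+e^{-x})^2$ as scaling function and $k',k''$ as continuous wavelets. We write $k_h=h^{-1}k(\cdot/h)$.

## Optimal Sample Size

### The Criterion

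**Definition 2. (Detection Rate).** *Put $\Delta^1_tv=v(\cdot+t)-v$ and $\Delta_t^2v=v(\cdot+t)-2v+v(\cdot-t)$. For $a\in\{1,2\}$, and for a signal of order at most two, define*
$$\Omega_a(f,s)=\sup_{0<t\le s}\big\|\Delta^a_t\sqrt f\big\|_2^2,\qquad R(s)=\max_{(a,b)\in M}\Omega_a(f,s)\,\Omega_b(g,s).$$

Direct integration gives the following orders.

| Noise | $\Omega_1$ | $\Omega_2$ |
|---|---|---|
| Uniform, exponential | $s$ | $s$ |
| Triangular | $s^2\log(1/s)$ | $s^2$ |
| Laplace | $s^2$ | $s^3$ |
| Gaussian | $s^2$ | $s^4$ |

**Theorem 1. (Lower Bound).** *Let $f,g\in\mathcal L$ and $s\le1/10$, and let the signal have order at most two. If $\alpha+\beta<1$, every level-$\alpha$ test with type II error at most $\beta$ at $P$ uses at least $c(1-\alpha-\beta)^2/R(s)$ samples.*

To attain this bound, we express $\Omega_a$ through scores. Let $F=f*k_h$, and write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the inner product and norm of $L^2(F)$. Put
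$$\gamma_a=h^aF^{(a)}/F,\qquad A_a=A_a(f,h)=\|\gamma_a\|_F^2 .$$
Thus $A_a$ is a rescaled higher-order Fisher information (see Bobkov 2024) of the smoothed noise.

**Lemma 1.** *For $f\in\mathcal L$, $a\in\{1,2\}$ and $0<s\le h\le1/10$:*

1. *$A_a(f,h)\asymp\Omega_a(f,h)$ and $A_{a+1}(f,h)\le CA_a(f,h)$.*
2. *$A_a(f,s)\le C(s/h)A_a(f,h)$ and $ch^{2a}\le A_a(f,h)\le Ch$.*
3. *$\langle\gamma_1,\gamma_2\rangle_F^2\le\frac34A_1A_2$.*

### Estimator of the Mappings

**Definition 3. (Adapted Wavelet Mapping).** *Given $X_1,\dots,X_n$, a scale $h$ and $a\in\{1,2\}$, let*
$$\hat p(z)=\frac1{nh}\sum_ik\Big(\frac{z-X_i}h\Big),\qquad \hat q_a(z)=\frac1{nh}\sum_ik^{(a)}\Big(\frac{z-X_i}h\Big),$$
$$\hat\gamma_a=\frac{\hat q_a}{\hat p}\,\mathbf 1\{nh\,\hat q_a^2\ge\hat p^{7/8}\},\qquad \hat A_a=\int\hat p\,\hat\gamma_a^2,\qquad \Psi_a=\hat\gamma_a*k_h .$$

This combines kernel score estimation (Stone 1975; Schick 1987) with hard thresholding (Donoho et al. 1996). Relative to the standard error, the threshold grows in the tails, which removes a logarithmic loss.

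**Lemma 2. (Bound on the Estimator).** *In model (1), let $f\in\mathcal L$, $s\le h\le1/10$ and $nhA_a\ge1$. Then*
$$\mathbf E\Big[\|\hat\gamma_a-\gamma_a\|_F^2+\big(\hat A_a^{1/2}-A_a^{1/2}\big)^2\Big]\le CA_a\Big[(s/h)^2+(nhA_a)^{-7/8}\Big].$$

## Permutation Tests with Adapted Mappings

### Notations and Definitions

Split a sample of size $2n$ into halves. For each level $0\le j\le\log_2n$, apply Definition 3 to the first half with $h=2^{-j}$. This gives $\Psi_{a,j},\hat A_{a,j}$ for $X$, and in the same way $\Phi_{b,j},\hat A'_{b,j}$ for $Y$.

**Definition 4. (Level Weights).** *For $(a,b)\in\{1,2\}^2$, let*
$$m_j^{ab}=\big\lceil\log_2(2+n\hat A_{a,j}\hat A'_{b,j})\big\rceil,\qquad \nu_j^{ab}=\#\{i\le j:m_i^{ab}=m_j^{ab}\}.$$
*The weight of level $j$ is $w_j=\max_{a,b}1/(m_j^{ab}\nu_j^{ab})$.*

Each map $j\mapsto(m_j^{ab},\nu_j^{ab})$ is injective. Hence $\sum_jw_j^2\le4(\pi^2/6)^2<11$, however many levels there are.

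**Procedure:** The Adapted Wavelet Test (AWT) is the permutation test on the second half with statistic
$$T=\max_{j,a,b}\;w_j\,\big|\hat\rho\big(\Psi_{a,j}(X),\Phi_{b,j}(Y)\big)\big|.$$
Here $\hat\rho$ is the sample correlation, taken to be zero if a sample variance vanishes.

**Type I error:** Under any product law, the $B+1$ statistics are exchangeable given the first half. So AWT has level $\alpha$.

### Bound on Type II Error

The next lemma is a second-moment argument of the kind used by Ren et al. (2023) and Kim, Balakrishnan, and Wasserman (2022).

**Lemma 3.** *Consider model (1) with arbitrary noise. Fix finitely many pairs of bounded mappings $(\Psi_\lambda,\Phi_\lambda)$ and weights with $\sum w_\lambda^2\le50$. Suppose that one pair satisfies $\mathbf E[\Psi_\lambda(X)^2|U]\le4$, $\mathbf E[\Phi_\lambda(Y)^2|V]\le4$ and*
$$\sqrt n\,w_\lambda|\mathrm{Cov}(\Psi_\lambda(X),\Phi_\lambda(Y))|\ge C_{\alpha,\beta}.$$
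*Then for every $B\ge1/\alpha-1$, the permutation test based on $\max_\lambda w_\lambda|\hat\rho_\lambda|$ has type II error at most $\beta$.*

**Theorem 2. (Bound on Type II Error).** *For $\alpha,\beta\in(0,1)$ and $\eta>0$ there are $s_0,C_0>0$ with the following property. Let $f,g\in\mathcal L$, $s\le s_0$ and $B\ge1/\alpha-1$. If some $(a,b)\in\{1,2\}^2$ satisfies*
$$|c_{ab}|\ge\eta\qquad\text{and}\qquad n\,\Omega_a(f,s)\,\Omega_b(g,s)\ge C_0,$$
*then AWT has type II error at most $\beta$.*

Taking $\eta=\min_{(a,b)\in M}|c_{ab}|$ and combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *Fix $\alpha+\beta<1$ and a signal of order at most two. For all small $s$ and all $f,g\in\mathcal L$, the optimal sample size is of order $1/R(s)$, and AWT attains it. The constants and the range of $s$ do not depend on $f,g$.*

## Performance Evaluation

The comparisons in this section are theoretical.

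### Comparison with WIT

**Theorem 3. (Quadratic Loss of WIT).** *Let each of $f,g\in\mathcal L$ be uniform or symmetric triangular, and let $M=\{(2,2)\}$. Apply WIT after a fixed rescaling of the data into $[-1,1]^2$, with fixed $\kappa>0$, any $l=o(\sqrt n)$ and any $B$. If $s\to0$, $n\to\infty$ and $nR(s)^2\to0$, its power is at most $\alpha+o(1)$.*

Multiplying the signal in the uniform-linear benchmark of Ren et al. (their Eq. 13) by $s$ gives
$$X=s(\epsilon_1+\epsilon_2)+\epsilon_3+\epsilon_4,\qquad Y=s(\epsilon_1-\epsilon_2)+\epsilon_7 .$$
Up to rescaling, this is model (1) with triangular $f$ and uniform $g$. So AWT needs order $s^{-3}$ samples, which is optimal, and WIT needs at least order $s^{-6}$.

Removing the regularizer does not repair the criterion in general.

**Theorem 4. (Loss of Single Wavelet Pairs).** *For every small $s$ there is $f=g\in\mathcal L$ such that, for every signal with $M=\{(2,2)\}$ and every $\kappa\ge0$,*
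$$R(s)\ge cs^7\qquad\text{and}\qquad\rho^\psi\le Cs^4 .$$

For a fixed signal, AWT therefore succeeds with $n\asymp s^{-7}$, although $\sqrt n\rho^\psi\to0$. Unlike Theorem 3, this statement concerns the population criterion and does not bound the power of WIT.

### Limits of Adaptation

**Theorem 5. (Failure of Adaptation).** *Let $r\in\{2,3\}$. Let $U$ be the average and $V$ the product of $r$ independent uniform signs, so that the signal has order $r$. Let $g$ be uniform on $[-\sqrt3,\sqrt3]$. For every small $s$ there is a finite family $\mathcal F$ of variance-one densities, log-concave if $r=3$ and unimodal if $r=2$, such that:*

1. *For each $f\in\mathcal F$, some permutation test has type II error at most $\beta$ with $C_{\alpha,\beta}\,s^{1-2r}$ samples.*
2. *As $s\to0$, every level-$\alpha$ test with $n=o\big(s^{1-2r-(2r-1)/(4r)}\big)$ has power at most $\alpha+o(1)$ at some $f\in\mathcal F$.*

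Not knowing the noise thus costs a factor of order at least $s^{-5/12}$ at order three. For unimodal noise at order two, it costs at least order $s^{-3/8}$.

## Conclusion

For weak bounded signals of order at most two in unit-variance log-concave noise, two moduli of smoothness determine the optimal sample size. Correlating wavelet combinations learned from the marginals attains it, while WIT with a fixed regularizer can need its square. Adaptation at constant cost fails at order three and for unimodal noise. Its exact cost in those cases remains open, as do the cases of unbounded signals and of two signals with amplitudes of different orders.

## Appendix

### Auxiliary Facts

Convolution preserves log-concavity, and every $f\in\mathcal L$ is bounded by $1$ (see Lovász and Vempala 2007).

With $\tau(x)=\tanh(x/2)$, the ratios $k'/k$, $k''/k$, $k'''/k$ equal $-\tau$, $(3\tau^2-1)/2$, $2\tau-3\tau^3$. Hence
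$$|k^{(r)}|\le k\le\tfrac14\quad(r\le3),\qquad F(z+t)\le e^{|t|/h}F(z). \tag{2}$$

Put $W=-F'/F$, so that $W'\ge0$ and $F''/F=W^2-W'$. Integration by parts gives $\mathbf E_F[(W^i)']=\mathbf E_FW^{i+1}$. Therefore $\mathbf E_FW'=\mathbf E_FW^2$, and for every real $\lambda$,
$$\mathbf E_F(W^2-W'+\lambda W)^2=\mathbf E_FW'^2+\mathbf E_F\Big[W^2\big((\lambda+W/2)^2+W^2/12\big)\Big]. \tag{3}$$
In particular,
$$A_1=h^2\mathbf E_FW^2,\qquad A_2=h^4\mathbf E_F(W'^2+W^4/3). \tag{4}$$
This recovers, for $F$, an inequality of Bobkov (2024, Theorem 1.3).

Call $f\in\mathcal L$ *regular* if it is positive and smooth and every $f^{(i)}/f$ is bounded. The densities $f*k_\varepsilon$, rescaled to variance one, are regular and converge to $f$ in $L^1$ as $\varepsilon\to0$.

**Lemma 4. (Local Structure).** *Let $f$ be regular and $h\le1/10$. There are an interval $G$ and functions $0\le e_2\le e_1$ such that, for $a\in\{1,2\}$ and $A_a=A_a(f,h)$:*

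1. *$\int_Gfe_a^2\le CA_a$.*
2. *Let $x\in G$, $|t|\le h$ and $\theta\in\{\frac12,1\}$. Then $f(x+t)\asymp f(x)$, and $f(x+t)^\theta$ differs from its Taylor polynomial of degree $a-1$ in $t$ by at most $C(|t|/h)e_a(x)f(x)^\theta$.*
3. *The $h$-neighbourhood $G^*$ of $\mathbb R\setminus G$ satisfies $h\sup_{G^*}f+\int_{G^*}f\le CA_a$.*

*Proof.* The function $D=-f'/f$ is nondecreasing, and $\int|D|f\le2$. So the interval $J=\{|D|\le1/(2h)\}$ has probability at least $1-4h\ge6h$. Since $f\le1$, its length is also at least $6h$. Let $G=\{x:[x-2h,x+2h]\subset J\}$.

The assertions are invariant under rescaling, so we now take $h=1$. Then $G$ has length at least $2$, and (2) gives $|W|\le1$ and $W'\le2$. Define
$$e_1=|W|+W',\qquad e_2=W^2+W'.$$
Then $e_1^2/4\le e_2\le e_1$. By (4) and $\mathbf E_FW'=\mathbf E_FW^2$, we have $\mathbf E_Fe_a^2\le6A_a$.

Fix $x\in G$. Log-concavity gives $f(y)\le f(x)e^{|y-x|/2}$ for all $y$, and $f(y)\ge f(x)/e$ for $|y-x|\le2$. Thus $F(x)\asymp f(x)$, which proves part 1.

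The density $\pi_x(y)=f(y)k(x-y)/F(x)$ is at least $c$ on $[x-2,x+2]$. We have $W(x)=\int D\pi_x$, and differentiating gives
$$W'(x)=\iint_{z<y}\big(D(y)-D(z)\big)\big(\tau(y-x)-\tau(z-x)\big)\pi_x(y)\pi_x(z)\,dy\,dz .$$
The integrand is nonnegative. Restrict it first to $z\in[x-2,x-1]$, $y\ge x$, and then to the mirror image of this region. This yields
$$\int_x^\infty\big(D-D(x-1)\big)\pi_x+\int_{-\infty}^x\big(D(x+1)-D\big)\pi_x\le CW'(x).$$
So both $D(x+1)-D(x-1)$ and $\int|D-D(x)|\pi_x$ are at most $CW'(x)$. Consequently
$$\sup_{|y-x|\le1}|D(y)|+\int|D|\pi_x\le Ce_1(x). \tag{5}$$
Expanding $f(x+t)^\theta=f(x)^\theta\exp(-\theta\int_x^{x+t}D)$ now proves part 2.

Suppose that $G$ has a finite right endpoint $x_+$, and put $z=x_++2$, so that $D(z)=1/2$. For $x\in[x_+-1,x_+]$,
$$\int|D|\pi_x\ge \frac{k(4)}{F(x)}\big(f(z)-f(z+1)\big)\ge c .$$
By (5), $e_1$ and $e_2$ are at least $c$ on this interval. Part 1 then gives $f(x_+)\le CA_a$. Moreover $f(y)\le Cf(x_+)e^{-(y-x_+)/2}$ for $y\ge x_+-1$. The left endpoint is treated in the same way, and part 3 follows. ∎

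### Proof of Lemma 1

*Continuity.* Rescale to $h=1$. For $v\in L^2$ and $r\le3$, put $\mathcal T_rv=(v^2*k^{(r)})/\sqrt{v^2*k}$, so that $A_r=\|\mathcal T_r\sqrt f\|_2^2$.

At a point $z$, we have $\mathcal T_rv(z)=\langle\xi,L\xi\rangle/\|\xi\|_2$, where $\xi=v\sqrt{k(z-\cdot)}$ and $L$ is a multiplication operator of norm at most $1$. This function of $\xi$ has gradient of norm at most $3$. Integrating over $z$ gives
$$\|\mathcal T_rv-\mathcal T_rv_0\|_2\le3\|v-v_0\|_2. \tag{6}$$
Thus $A_r$ and $\Omega_a$ are continuous in $f\in L^1$. For parts 1 and 2 we may therefore assume that $f$ is regular.

*Upper bound on $A_r$.* Keep $h=1$, and let $v=\sqrt f$, $v_0=v*\phi$. Then
$$v_0-v=\int_0^1(1-t)\Delta_t^2v\,dt,\qquad v_0'=\int_0^1\Delta^1_1v(\cdot-t)\,dt,\qquad v_0''=\Delta_1^2v.$$
So $\|v_0-v\|_2^2$ and $\|v_0^{(a)}\|_2^2$ are at most $\Omega_a$. For $r\in\{a,a+1\}$, move $a$ derivatives from $k$ to $v_0^2$. Cauchy–Schwarz and (2) give
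$$\|\mathcal T_rv_0\|_2\le\|(v_0^2)^{(a)}/v_0\|_2 .$$
For $a=1$ the right side is $2\|v_0'\|_2$. For $a=2$ it is $2\|v_0''+v_0'^2/v_0\|_2\le8\|v_0''\|_2$. Indeed, integration by parts gives $\int v_0'^4/v_0^2=3\int v_0''v_0'^2/v_0$, and so $\|v_0'^2/v_0\|_2\le3\|v_0''\|_2$, as in Lions and Villani (1995). With (6), we obtain
$$A_a(f,h)+A_{a+1}(f,h)\le C\Omega_a(f,h).$$

*Upper bound on $\Omega_a$.* Return to the original scale and let $t\le s$. Parts 1 and 2 of Lemma 4 give $\int_G|\Delta_t^a\sqrt f|^2\le C(s/h)^2A_a$. Outside $G$, use $(\sqrt x-\sqrt y)^2\le|x-y|$, unimodality and part 3:
$$\int_{\mathbb R\setminus G}|\Delta_t^a\sqrt f|^2\le Ct\int_{G^*}|f'|\le Ct\sup_{G^*}f\le C(s/h)A_a .$$
Hence $\Omega_a(f,s)\le C(s/h)A_a(f,h)$. The two upper bounds prove part 1 and the first inequality of part 2.

*Remaining claims.* We have $\Omega_2(f,h)\le4\Omega_1(f,h)\le4h\int|f'|\le8h$. The variance of $F$ is at most $2$, so the Cramér–Rao inequality gives $\mathbf E_FW^2\ge1/2$. Then (4) gives $A_a\ge ch^{2a}$.

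Finally, (3) and (4) show that $\|\gamma_2-\lambda\gamma_1\|_F^2\ge A_2/4$ for all $\lambda$. This is part 3. ∎

### Proof of Theorem 1

Let $p,q$ be the densities of $P,Q$, and let $H^2=\iint(\sqrt p-\sqrt q)^2$. Since $1-\alpha-\beta\le\mathrm{TV}(P^n,Q^n)\le\sqrt{nH^2}$, it suffices to show $H^2\le CR(s)$. By approximation we may assume that $f,g$ are regular.

Apply Lemma 4 with $h=s$, marking the objects belonging to $g$ by tildes. Redefine $e_1=e_2=1$ outside $G$. By Lemmas 1 and 4, the density $p_X$ of $X$ satisfies
$$\int p_Xe_a^2\le C\Omega_a(f,s). \tag{7}$$

For $x\in G$, part 2 of Lemma 4 gives
$$f(x-sU)=f(x)+\lambda U+\Theta(U),\qquad|\lambda|\le Cp_X(x)e_1(x),\quad|\Theta|\le Cp_X(x)e_2(x).$$
For $x\notin G$, put $\lambda=0$ and $\Theta=f(x-sU)$, so that $\mathbf E|\Theta|=p_X(x)$. Decompose $g(y-sV)$ in the same way. Then
$$p(x,y)-q(x,y)=\mathrm{Cov}\big(f(x-sU),g(y-sV)\big)$$
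splits into four terms. Index them by $(i,j)\in\{1,2\}^2$, where $1$ denotes a linear part and $2$ a remainder.

Suppose that $x\in G$ or $y\in\tilde G$. Bounding one factor uniformly and the other in $L^1$ shows that term $(i,j)$ is at most $Cq\,e_i(x)\tilde e_j(y)$ in absolute value.

This term vanishes unless some $(a,b)\in M$ has $a\le i$ and $b\le j$. That is clear for $(1,1)$ and $(2,2)$. If term $(1,2)$ is nonzero, polynomial approximation shows that some $c_{1m}$ is nonzero. Then $M$ contains a pair $(1,b)$, and $b\le2$ by the assumption on the order. Term $(2,1)$ is symmetric.

Since $e_2\le e_1$, we conclude that
$$|p-q|\le Cq\sum_{(a,b)\in M}e_a(x)\tilde e_b(y).$$
By (7) and $(\sqrt p-\sqrt q)^2\le(p-q)^2/q$, this region contributes at most $CR(s)$ to $H^2$. The remaining region has mass at most $\int_{G^*}f\int_{\tilde G^*}g\le CR(s)$ under both $P$ and $Q$. ∎

### Proof of Lemma 2

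Drop the index $a$. In this proof, put
$$p=\mathbf E\hat p=\mathbf EF(\cdot-sU),\quad q=\mathbf E\hat q,\quad u=q/\sqrt p,\quad\hat u=\hat q/\sqrt{\hat p},\quad\varepsilon=(nh)^{-1/2}.$$
By (2), $|\log(p/F)|\le s/h$, $|q|\le p$ and $|\hat q|\le\hat p$.

*Moments.* Fix $z$ and let $\xi=|\hat u-u|+|\sqrt{\hat p}-\sqrt p|$. We claim that
$$\mathbf E\xi^2\le Cp,\qquad\mathbf E\xi^4\le C\varepsilon^4 . \tag{8}$$
We have $\xi\le2(\sqrt{\hat p}+\sqrt p)$ and $\mathbf E\hat p^2\le p^2+p\varepsilon^2$. These give the first bound, and the second when $p\le\varepsilon^2$.

When $p>\varepsilon^2$, use $\xi\le C(|\hat p-p|+|\hat q-q|)/\sqrt p$. Both $\hat p$ and $\hat q$ are averages of i.i.d. terms bounded by $1/h$, with mean absolute value at most $p$. Their fourth central moments are thus at most $C(p^2\varepsilon^4+p\varepsilon^6)$, and (8) follows.

*Thresholding.* Let $\ell=\max(|\sqrt p\,\hat\gamma-u|,|\sqrt{\hat p}\,\hat\gamma-u|)$ and $t=\varepsilon p^{-1/16}$. The coefficient is kept when $|\hat u|\ge\varepsilon\hat p^{-1/16}$. Then $\ell\le\xi$, and otherwise $\ell=|u|$. There are three cases.

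- If $\xi\ge\sqrt p/2$, then $\ell\le2\xi$.
- If $t/4\le\xi<\sqrt p/2$, the threshold lies in $[t/2,2t]$, so $\ell\le\xi+2t\le9\xi$.
- If $\xi<\min(t/4,\sqrt p/2)$, keeping implies $|u|\ge t/4$ and discarding implies $|u|\le3t$. So $\ell\le3\min(|u|,t)$.

Using (8) and $\min(u^2,t^2)\le|u|^{1/4}t^{7/4}$, we get
$$\mathbf E\ell^2\le C\Big[\min(p,\varepsilon^4/p)+\varepsilon^2p^{1/8}+\varepsilon^{7/4}|q/p|^{1/4}p^{1/64}\Big]. \tag{9}$$

*Integration.* We have $c\le\max F\le1$. By log-concavity, each set $\{\lambda/2<F\le\lambda\}$ is no longer than $\{F>\frac12\max F\}$, so its length is at most $C$. Summing over dyadic $\lambda$, the first two terms of (9) integrate to at most $C\varepsilon^2$.

For the third term, put $\bar W=\mathbf EW(\cdot-sU)$ and $L=|W(\cdot-h)|+|W(\cdot+h)|$. As $W$ is monotone, $|W(\cdot-sU)|\le L$. So $|q/p|$ is at most $ChL$ for $a=1$, and at most $Ch^2(L^2+\bar W')$ for $a=2$. Young's inequality gives $(\bar W')^{1/4}\le\bar W'/(1+\bar W^2)+(1+\bar W^2)^{1/3}$. In both cases, therefore,
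$$|q/p|^{1/4}\le Ch^{a/4}\Big(1+L+\frac{\bar W'}{1+\bar W^2}\Big).$$
The last fraction integrates to at most $\pi$. Also $\int F^{1/64}(1+L)\le C$, by (2) and $\int F^{1/64}|W|\le128$. Since $h^{2a}\le CA$ and $\varepsilon^2\le A$,
$$\mathbf E\int\ell^2\le C(\varepsilon^2+\varepsilon^{7/4}A^{1/8})\le CA(nhA)^{-7/8}.$$

*Bias.* Let $u_0=\sqrt F\gamma$, so that $\|u_0\|_2^2=A$. We have $|q-h^aF^{(a)}|\le h^a\int_{-s}^s|F^{(a+1)}(\cdot-t)|\,dt$. By (2) and $A_{a+1}\le CA$, it follows that $\|u-u_0\|_2\le C(s/h)\sqrt A$.

So both $\mathbf E\|\sqrt p\,\hat\gamma-u_0\|_2^2$ and $\mathbf E\|\sqrt{\hat p}\,\hat\gamma-u_0\|_2^2$ satisfy the claimed bound. The second controls $\hat A^{1/2}-A^{1/2}$. The first controls $\|\hat\gamma-\gamma\|_F$, because $\sqrt{F/p}=1+O(s/h)$. ∎

### Proof of Lemma 3

Under a uniform permutation, each sample correlation has second moment at most $1/(n-1)$. Given the data, a permuted statistic therefore reaches $T_0$ with probability at most $50/((n-1)T_0^2)$. Acceptance requires this to happen at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ times. By Markov's inequality, acceptance has conditional probability at most $100/(\alpha(n-1)T_0^2)$.

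Let $\xi,\zeta$ be the centered versions of the distinguished pair. They are independent given $(U,V)$, so $\mathbf E\xi^2\zeta^2\le C$. The sample covariance thus has mean absolute error at most $C/\sqrt n$, and the sample variances have mean at most $4$. With probability at least $1-\beta/2$, it follows that
$$\sqrt n\,T_0\ge c_\beta\sqrt n\,w_\lambda|\mathbf E\xi\zeta|-C_\beta.$$
If $C_{\alpha,\beta}$ is large, the conditional probability of acceptance on this event is at most $\beta/2$. ∎

### Proof of Theorem 2

Let $\Lambda=n\Omega_a(f,s)\Omega_b(g,s)\ge C_0$. We first choose $K$ large in terms of $\beta,\eta$, and then $C_0$ large. Put $s_0=1/(20K)$, and let $h_*=2^{-j_*}\in[Ks,2Ks)$. Since $\Omega_a,\Omega_b\le Cs$, we have $n\ge c\Lambda s^{-2}$. So AWT includes the level $j_*$.

*The mappings are accurate.* The bound $\Omega_b(g,s)\le Cs$ and Lemma 1 give $nsA_r(f,s)\ge c\Lambda$ for $1\le r\le a$. Hence
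$$nhA_r(f,h)\ge c\Lambda(h/s)^2\qquad(s\le h\le1/10).$$
The same holds for $g$ and $r\le b$.

Apply Lemma 2 and Markov's inequality at the levels $4\le j\le j_*$. The failure probabilities sum geometrically to at most $C(K^{-2}+\Lambda^{-7/8})\le\beta/2$. We may therefore condition on a first half for which, at all these levels and indices and in both coordinates,
$$\|\hat\gamma_r-\gamma_r\|_F\le A_r^{1/2}/100,\qquad|\hat A_r^{1/2}-A_r^{1/2}|\le A_r^{1/2}/100 . \tag{10}$$

*The weight is large.* Put $\Lambda_j=nA_a(f,2^{-j})A_b(g,2^{-j})$ and $\Lambda_*=\Lambda_{j_*}$. By Lemma 1, $\Lambda_*\ge c\Lambda\ge1$, and $\Lambda_j\ge c4^{j_*-j}\Lambda_*$ for $4\le j\le j_*$. By (10), the equality $m_j^{ab}=m_{j_*}^{ab}$ then forces $j<4$ or $j_*-j\le C$. So $\nu^{ab}_{j_*}\le C$, and
$$w_{j_*}\ge c/\log(2+\Lambda_*).$$

*One covariance is large.* Work at level $j_*$ and put $\tilde\gamma_r=\hat\gamma_r/\sqrt{A_r}$. This normalization does not change the sample correlations. By Jensen's inequality, (2) and (10), the mappings $\tilde\gamma_r*k_{h_*}$ satisfy the moment condition of Lemma 3.

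If $a=1$, let $\gamma=\tilde\gamma_1$. If $a=2$, let $\gamma=\tilde\gamma_2-\lambda\tilde\gamma_1$, with $\lambda$ chosen so that $\langle\gamma,\gamma_1\rangle_F=0$. By (10) and part 3 of Lemma 1, $|\lambda|\le1$. In both cases,
$$\frac{\langle\gamma,\gamma_a\rangle_F}{\sqrt{A_a}}\ge0.99-\frac{(\sqrt3/2+0.01)^2}{0.99}>\frac15 .$$

Let $\Gamma(t)=\int\gamma(z)F(z-t)\,dz$, so that $\mathbf E[(\gamma*k_{h_*})(X)\mid U]=\Gamma(sU)$. We have $(-h_*)^r\Gamma^{(r)}(0)=\langle\gamma,\gamma_r\rangle_F$. For $|t|\le s$, Cauchy–Schwarz gives
$$|h_*^{a+1}\Gamma^{(a+1)}(t)|\le C\sqrt{A_{a+1}}\le C\sqrt{A_a}.$$
Taylor's formula now yields
$$\Gamma(sU)=\Gamma(0)+\mu\big(U^a+O(1/K)\big),\qquad|\mu|\ge cK^{-2}\sqrt{A_a}.$$

Repeat the construction for $Y$. By conditional independence, the two resulting mappings have covariance at least $cK^{-4}(\eta-C/K)\sqrt{\Lambda_*/n}$ in absolute value. This covariance is a combination of at most four covariances of normalized pairs used by AWT, with coefficients bounded by $1$. One of those pairs therefore satisfies
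$$\sqrt n\,w_{j_*}|\mathrm{Cov}|\ge\frac{c\eta K^{-4}\sqrt{\Lambda_*}}{\log(2+\Lambda_*)} .$$
The squared weights of all pairs sum to less than $44$. For large $C_0$, Lemma 3 applies with $\beta/2$ and completes the proof. ∎

### Proof of Theorem 3

Constants may depend on $\kappa$ and on the rescaling.

*Coupling.* The function $u\mapsto f(x-su)$ is affine on $[-1,1]$, except for $x$ in a set of length $O(s)$. On that set its oscillation is $O(1)$ for uniform noise and $O(s)$ for triangular noise. Since $M=\{(2,2)\}$, the covariance $\mathrm{Cov}(f(x-sU),g(y-sV))$ vanishes if either factor is affine. Hence $\mathrm{TV}(P,Q)\le CR(s)$.

Couple samples from $P$ and $Q$ so that they differ in at most $CnR(s)$ pairs on average, and use the same permutations for both. Changing one pair changes each $T_b$ by at most $C/n$. Writing $S_b=\sqrt n\,T_b$ for the $Q$-sample, we obtain
$$\max_b|\sqrt n\,T_b^P-S_b|\to0\quad\text{in probability}. \tag{11}$$

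*Near ties are rare.* We claim that
$$\lim_{\varepsilon\to0}\limsup_n\Pr(|S_1-S_0|\le\varepsilon)=0. \tag{12}$$
Let $S_1^L$ be $S_1$ restricted to levels at most $\min(L,l)$. For fixed $L$, we may pass to a subsequence on which this minimum is constant.

Apply the permutation central limit theorem for bounded scores (Hájek and Šidák 1967) with the Cramér–Wold device. The conditional law of $S_1^L$ given the data converges in probability to the law of the largest absolute coordinate of a centered Gaussian vector. This vector is nonzero already at level $0$, so the limit law has no atoms. Since $S_0$ is a function of the data, (12) holds with $S_1^L$ in place of $S_1$.

At levels $(i,j)$ there are $O(2^{i+j})$ relevant pairs of bounded mappings, with variances $O(2^{-i})$ and $O(2^{-j})$. The permuted sample is again i.i.d. from $Q$, so each pair satisfies
$$\mathbf E(\sqrt n\,\widehat{\mathrm{Cov}})^4\le C(4^{-i-j}+2^{-i-j}/n).$$
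Summing over $\max(i,j)>L$ gives, for every $\delta>0$,
$$\Pr(S_1\ne S_1^L)\le\Pr(S_1^0\le\delta)+C\delta^{-4}\big(2^{-L}+(l+1)^2/n\big).$$
Choosing $\delta$ small and then $L$ large proves (12).

*Power.* Let $Z$ be the fraction of indices $b\ge1$ with $|S_b-S_0|\le\varepsilon$. By (11), the two p-values differ by at most $Z$ with probability $1-o(1)$. The p-value under $Q$ is valid, so for every $\delta>0$ the power under $P$ is at most $\alpha+\delta+\mathbf EZ/\delta+o(1)$. Let $\varepsilon\to0$ using (12), and then let $\delta\to0$. ∎

### Proof of Theorem 4

Let $\varphi$ be the standard Gaussian density. Fix a continuous, piecewise smooth function $\chi$ supported in $(0,1)$, whose only singularity is a corner at which $\chi'$ decreases. By adding smooth functions, arrange that its moments of orders $0,1,2$ vanish. Put
$$d=\lceil s^{-1/2}\rceil,\qquad b(x)=d^{-2}\sum_{m=0}^{d-1}\chi(dx-m),\qquad f=\varphi+c_0b.$$
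Then $|b'|\le C/d$, and $|b''|\le C$ away from the corners. So $f\in\mathcal L$ for a small constant $c_0$.

Within distance $s/2$ of each of the $d$ corners, $|\Delta_s^2\sqrt f|\ge cs/d-Cs^2$. Hence $\Omega_2(f,s)\ge cs^3/d$, and $R(s)\ge cs^7$.

Let $\Psi$ be a mapping at level $i$. Up to an affine function of $t$, the mean $\mathbf E\Psi(N+t)$ equals
$$\Theta(t)=\int\Psi(x)\big[f(x-t)-f(x)+tf'(x)\big]dx .$$
We show that $|\Theta(t)|\le Cs^2\sigma$ for $|t|\le s$, where $\sigma^2=\mathrm{Var}\,\Psi(X)$.

The part of the bracket coming from $\varphi$ has integral zero and is bounded by $Cs^2(1+x^2)e^{|x|}\varphi(x)$. Also $p_X(x)\ge ce^{-|x|}\varphi(x)$. Centering $\Psi$ and applying Cauchy–Schwarz bounds its contribution by $Cs^2\sigma$.

The part coming from $b$ is $O(s/d)$ and has a primitive that is $O(s^2/d)$. The mapping $\Psi$ has support of length $O(2^{-i})$ and total variation $O(1)$. So this part contributes at most
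$$C\min(2^{-i}s,s^2)/d\le C2^{-i/2}s^2 .$$
The contribution is zero unless the support of $\Psi$ meets $[-1,2]$. In that case $\sigma^2\ge c2^{-i}$, because $p_X\ge c$ on $[-5,5]$.

The same bound holds for every mapping $\Phi$ of $Y$. Since $M=\{(2,2)\}$, the affine parts do not contribute to $\mathrm{Cov}(\Psi(X),\Phi(Y))$. Every correlation is therefore at most $Cs^4$ in absolute value. ∎

### Proof of Theorem 5

We hide an oscillation in the noise at a frequency that the marginal law of $U$ cancels. The lower bound then uses the standard random-sign mixture (Ingster and Suslina 2003).

*The joint density.* Define the operators $\mathsf Sv=\mathbf E\,v(\cdot-sU)$ and $\mathsf Dv=\mathbf E[V\,v(\cdot-sU)]$. The operator $\mathsf D$ is an $r$-fold central difference with step $\delta=s/r$, so $|\mathsf Dv(x)|\le\delta^r\sup_{|y-x|\le s}|v^{(r)}(y)|$. The density of $P$ is
$$p_Y(y)\big[\mathsf Sf(x)+\zeta(y)\mathsf Df(x)\big],\qquad\zeta(y)=\frac{g(y-s)-g(y+s)}{g(y-s)+g(y+s)} .$$
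Here $\mathbf E\zeta(Y)=0$ and $\mathbf E[\zeta(Y)^2|V]=s/\sqrt3$.

*The family.* Let $d=\lceil s^{-1+1/(2r)}\rceil$ and $e(x)=\exp(\mathrm i\pi x/(2\delta))$. Fix a nonzero smooth real function $\chi$ supported in $[\frac14,\frac34]$. For $0\le m<d$, put $\chi_m(x)=\chi(d(x-1)-m)$ and
$$b_m=\delta^3\,\mathrm{Re}(\chi_me)'''=\mathrm{Re}(\tilde\chi_me),\qquad\tilde\chi_m=(\delta\partial_x+\mathrm i\pi/2)^3\chi_m .$$
Let $\mathcal F$ consist of the functions
$$f_\theta=\varphi+c_0s^{r-1}\sum_m\theta_mb_m,\qquad\theta\in\{\pm1\}^d .$$

Each $b_m$ is a third derivative, so the mass, mean and variance are those of $\varphi$. The $b_m$ have disjoint supports in $[1,2]$ and satisfy $|b_m^{(j)}|\le Cs^{-j}$ for $j\le2$. For small $c_0$, this makes $f_\theta$ log-concave if $r=3$. If $r=2$, it makes $f_\theta$ decreasing on $[1,2]$, and hence unimodal.

Since $e(x-sU)=(-\mathrm i)^rVe(x)$, we have
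$$\mathsf S(\tilde\chi_me)=(-\mathrm i)^re\,\mathsf D\tilde\chi_m,\qquad \mathsf D(\tilde\chi_me)=(-\mathrm i)^re\,\mathsf S\tilde\chi_m .$$
Moreover $\mathsf S\tilde\chi_m=(\mathrm i\pi/2)^3\chi_m+O(sd)$. For small $s$, it follows that
$$|\mathsf Sb_m|\le C(sd)^r\le C\sqrt s,\qquad|\mathsf Db_m|\le C,\qquad\|\mathsf Db_m\|_2^2\ge c/d. \tag{13}$$
Both $\mathsf Sb_m$ and $\mathsf Db_m$ are supported in $(1+m/d,\,1+(m+1)/d)$.

*Part 1.* Take $\Psi=c\sum_m\theta_m\mathsf Db_m$, with $c$ such that $|\Psi|\le1$, and $\Phi=\zeta/\sqrt s$. By (13) and $|\mathsf D\varphi|\le Cs^r$, their covariance is
$$\sqrt{s/3}\int\Psi\,\mathsf Df_\theta\ge\sqrt s\,(cs^{r-1}-Cs^r)\ge cs^{r-1/2}.$$
Lemma 3 applies to this single pair once $n\ge C_{\alpha,\beta}s^{1-2r}$.

*Part 2.* Let $P_\theta$ and $P_0$ be the laws with noise $f_\theta$ and $\varphi$. The density of $P_0$ is at least $cp_Y(y)$ for $x\in[1,2]$. By (13),
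$$\frac{dP_\theta}{dP_0}=1+\sum_m\theta_mu_m,$$
where the $u_m$ have disjoint supports, mean zero under $P_0$, and second moments $\sigma_m^2\le Cs^{2r-1}/d$.

Let $\bar P$ be the average of the laws $P_\theta^n$. Then
$$1+\chi^2(\bar P\,\|\,P_0^n)=\mathbf E_{\theta,\theta'}\Big(1+\sum_m\theta_m\theta_m'\sigma_m^2\Big)^n\le\prod_m\cosh(n\sigma_m^2)\le\exp(Cn^2s^{4r-2}/d).$$
The assumption on $n$ says that $n=o(s^{1-2r}\sqrt d)$, so the right side tends to $1$.

Let $Q_0$ be the product of the marginals of $P_0$. Then
$$\chi^2(P_0\,\|\,Q_0)=\frac s{\sqrt3}\int\frac{(\mathsf D\varphi)^2}{\mathsf S\varphi}\le Cs^{2r+1}=o(1/n).$$
Hence $\mathrm{TV}(\bar P,Q_0^n)\to0$. A level-$\alpha$ test therefore has average power at most $\alpha+o(1)$ over $\mathcal F$. ∎
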